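\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\grad}{\nabla}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tLTI}{\tau_{\mathrm{LTI}}}

\begin{document}

\title{Order-Optimal Convergence Rates of Deterministic First-Order Algorithms for Slowly Varying Objectives With a Fixed Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a smooth strongly convex function with condition number $\kappa=L/m$, momentum reduces the number of iterations per digit of accuracy from order $\kappa$ to order $\sqrt\kappa$. The gain disappears if the function can be replaced at each iteration by another one with the same minimizer. We determine, up to absolute constants, what happens between these extremes. Suppose the minimizer is fixed and the Hessian changes by at most $\nu L$ per iteration. The best dimension-independent complexity of a deterministic algorithm is then $\min\{\kappa,\sqrt\kappa+\kappa^{5/4}\nu^{1/2}\}$, and Nesterov's method with reduced momentum attains it. For quadratic objectives the answer is $\min\{\kappa,\sqrt\kappa+\kappa\nu^{1/3}+\kappa^{4/3}\nu^{2/3}\}$, which can be polynomially smaller and is attained by a linear algorithm of period three. Linear time-invariant algorithms that converge from every initial state cannot achieve this improvement with any finite amount of memory. They obey the first bound already on quadratics in dimension three. Finally, gradient descent is exactly optimal among deterministic algorithms once $\nu\ge\sqrt{2/\kappa}$.
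\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the problem of minimizing a function $f:\R^d\to\R$ from measurements of its gradient. Assume that $f$ is $m$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/m$. A standard algorithm is Nesterov's method~\cite{nesterov},
\begin{equation}\label{eq:nesterov}
y_k=x_k+(1-\beta)(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\tfrac1L\grad f(y_k).
\end{equation}
The choice $\beta=1$ gives gradient descent, which takes order $\kappa$ iterations per digit of accuracy. With $\beta$ of order $\kappa^{-1/2}$, order $\sqrt\kappa$ iterations suffice.

Such algorithms are linear time-invariant (LTI) systems in feedback with $\grad f$, and they can be analyzed using integral quadratic constraints (IQCs)~\cite{lrp}. Lessard and Seiler~\cite{ls} fixed the IQC and optimized the certified rate over LTI algorithms with any finite memory. For the sector IQC, they showed that nothing improves on the rate $\frac{\kappa-1}{\kappa+1}$ of gradient descent. For the off-by-one IQC, they numerically obtained the rate $1-\kappa^{-1/2}$ of the triple momentum method~\cite{tm}. The latter result was extended to more general multipliers in~\cite{se} and to all deterministic algorithms in~\cite{dt}. Optimality of gradient descent under conditions similar to the sector bound was proved in~\cite{gigm}.

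The two IQCs make different assumptions about time. The sector IQC constrains each gradient separately. It remains valid if iteration $k$ uses its own function $f_k$, provided all the $f_k$ have the same minimizer. The off-by-one IQC compares successive gradients and requires them to come from the same function. Thus acceleration relies on the objective staying the same, and the results of~\cite{ls} describe the two ends of a scale. This paper asks how quickly the objective can change before acceleration is lost, and which algorithms are best when it does change. Sequences with a common minimizer arise, for example, in averaging over a network with varying link weights, and in fitting a consistent linear model with varying sample weights.

\paragraph{Main contributions.}
We assume that the minimizer is fixed and that $\grad f_{k+1}-\grad f_k$ is $\nu L$-Lipschitz. For every $\kappa$ and $\nu$, we find the optimal dimension-independent complexity of deterministic algorithms up to absolute constants (Theorem~\ref{thm:main}). When $\nu=\kappa^{-a}$, the number of iterations per digit is a power of $\kappa$ with the following exponent.
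\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|cccc}
objectives & algorithms & $a\le\frac12$ & $\frac12\le a\le1$ & $1\le a\le\frac32$ & $a\ge\frac32$\\ \hline
general & all, or LTI & $1$ & $\frac54-\frac a2$ & $\frac54-\frac a2$ & $\frac12$\\
quadratic & LTI & $1$ & $\frac54-\frac a2$ & $\frac54-\frac a2$ & $\frac12$\\
quadratic & all & $1$ & $\frac43-\frac{2a}3$ & $1-\frac a3$ & $\frac12$
\end{tabular}
\end{center}
Full acceleration is therefore possible exactly when $\nu=O(\kappa^{-3/2})$, and none is left when $\nu$ reaches order $\kappa^{-1/2}$.

Between these thresholds, two familiar features of the static problem fail. Quadratics are no longer the worst case: if the Hessian moves by $m$ per step, they cost $\kappa^{2/3}$ while general functions cost $\kappa^{3/4}$. Also, LTI algorithms are no longer optimal on quadratics. No amount of memory brings them below $\kappa^{3/4}$ in this example, whereas a periodic algorithm storing four vectors achieves $\kappa^{2/3}$.

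\paragraph{Related work.}
Rate-bounded parameters are a classical subject in robust control~\cite{jr}. For time-varying optimization, IQC-based analysis of given algorithms is developed in~\cite{ji}, and the tracking of a moving minimizer is studied in~\cite{mbd,vsb}. The closest results concern time-varying networks. Rogozin et al.~\cite{rogozin} show that Nesterov's method remains accelerated on functions with a common minimizer if the function changes rarely. Kovalev et al.~\cite{kovalev} show that averaging cannot be accelerated when the graph changes arbitrarily, and Metelev et al.~\cite{metelev} give lower bounds when the number of edge changes per step is limited. In our model the objective changes at every step, by a small amount in norm. We are not aware of earlier matching bounds for this model.

Section~\ref{sec:prelim} sets up the problem and states the main theorem. Section~\ref{sec:momentum} analyzes~\eqref{eq:nesterov}, and Section~\ref{sec:lti} shows that it is order-optimal among LTI algorithms. Section~\ref{sec:periodic} presents the periodic algorithm. Sections~\ref{sec:lowerQ} and~\ref{sec:lowerF} prove the lower bounds for arbitrary deterministic algorithms, and Section~\ref{sec:conclusion} concludes.

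\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Norms are Euclidean for vectors and spectral for matrices. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. Constants in $O(\cdot)$ are absolute as well. Throughout, $0<m<L$.

\paragraph{Drifting objectives.}
Let $\cF_\nu$ be the set of sequences $f_0,f_1,\dots:\R^d\to\R$, in any dimension $d$, such that each $f_k$ is $m$-strongly convex with $L$-Lipschitz gradient, all $f_k$ have the same minimizer $x^\star$, and
\begin{equation}\label{eq:drift}
\grad f_{k+1}-\grad f_k\ \text{ is $\nu L$-Lipschitz for every }k.
\end{equation}
Let $\cQ_\nu\subset\cF_\nu$ consist of the sequences of quadratics. If their Hessians are $A_k$, then~\eqref{eq:drift} says that $\norm{A_{k+1}-A_k}\le\nu L$.

\paragraph{Algorithms and rates.}
An \emph{algorithm} is given $m,L,\nu$ and a point $x_0$. At time $k$ it chooses $y_k$ and receives $f_k(y_k)$ and $g_k=\grad f_k(y_k)$. After $N$ queries it reports a point $x_N$. The queries and reports are arbitrary deterministic functions of the earlier answers. The algorithm \emph{achieves the rate} $\rho<1$ on a class if there is a constant $C$ such that
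\[
\norm{x_N-x^\star}\le C\rho^N\norm{x_0-x^\star}
\]
for all $N$, all $x_0$, and all sequences in the class, whatever their dimension. We write $\tau(\cF_\nu)$ and $\tau(\cQ_\nu)$ for the infimum of $1/(1-\rho)$ over the achievable rates.

As in~\cite{ls}, an \emph{LTI algorithm} applies to each coordinate the same finite-dimensional system $y=-G(z)g$. Here $G$ is a real, rational, strictly proper transfer function with a pole at $z=1$. For these algorithms we use the usual notion of exponential convergence: $\rho^{-k}\norm{y_k-x^\star}$ must be bounded for each initial state and each sequence in the class. The resulting infimum of $1/(1-\rho)$ is denoted $\tLTI$.

\begin{thm}\label{thm:main}
For all $\kappa>1$ and $\nu\ge0$,
\begin{align}
\tau(\cF_\nu)\asymp\tLTI(\cF_\nu)\asymp\tLTI(\cQ_\nu)&\asymp\min\bigl\{\kappa,\ \sqrt\kappa+\kappa^{5/4}\nu^{1/2}\bigr\},\label{eq:mainF}\\
\tau(\cQ_\nu)&\asymp\min\bigl\{\kappa,\ \sqrt\kappa+\kappa\nu^{1/3}+\kappa^{4/3}\nu^{2/3}\bigr\}.\label{eq:mainQ}
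\end{align}
If $\nu\ge\sqrt{2/\kappa}$, then $\tau(\cF_\nu)=\tau(\cQ_\nu)=(\kappa+1)/2$.
\end{thm}

\paragraph{Known bounds.}
We use two classical facts. First, a gradient step of length $2/(L+m)$ multiplies the distance to $x^\star$ by at most $\frac{\kappa-1}{\kappa+1}$, and a step of length $1/L$ multiplies it by at most $1-1/\kappa$~\cite{nesterov,lrp}. These are one-step bounds, so they hold for every $\nu$. Second, no deterministic algorithm achieves a dimension-independent rate below $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ on fixed quadratics~\cite{ny,nem92}. Hence
\begin{equation}\label{eq:classical}
\tfrac12\sqrt\kappa\le\tau(\cQ_\nu)\le\tau(\cF_\nu)\le\tfrac12(\kappa+1).
\end{equation}
We also need the resisting oracle argument of~\cite{ny,cdhs}, adapted to sequences.

\begin{lem}\label{lem:resist}
Let $(f_k)$ be a sequence in $\cF_\nu$ (or $\cQ_\nu$) on $\R^n$ whose minimizer $\xi$ has norm one. Let $\cV_0\subset\dots\subset\cV_N$ be subspaces with
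\begin{equation}\label{eq:chain}
\grad f_k(\cV_k)\subset\cV_{k+1}\qquad\text{for }0\le k<N.
\end{equation}
For every algorithm started at $x_0=0$, there is a sequence in the same class, in dimension $n+N+1$, with $\norm{x^\star}=1$ and $\norm{x_N-x^\star}\ge\operatorname{dist}(\xi,\cV_N)$.
\end{lem}

\begin{proof}
For a matrix $Q$ with $n$ orthonormal columns, the functions $f_k(Q^\tp x)+\frac m2\norm{x-QQ^\tp x}^2$ form a sequence in the same class, with minimizer $Q\xi$. We construct $Q$ while the algorithm runs, starting with any isometry on $\cV_0$. When $y_k$ is queried, $Q$ is known on $\cV_k$, and we require $Q\cV_k^\perp$ to be orthogonal to $y_k$. This determines $Q^\tp y_k\in\cV_k$. We then extend $Q$ to $\cV_{k+1}$, which by~\eqref{eq:chain} determines the answer. The report $x_N$ is treated as a last query. There are $N+1$ orthogonality requirements, so the dimension suffices. Finally, $\norm{x_N-Q\xi}\ge\norm{Q^\tp x_N-\xi}$ and $Q^\tp x_N\in\cV_N$.
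\end{proof}

\section{Momentum under drift}\label{sec:momentum}

The usual Lyapunov function for~\eqref{eq:nesterov} contains the current objective value. We replace it by the value of a running average of past objectives. Translate so that $x^\star=0$ and $f_k(0)=0$. For $0<\beta\le1$ put
\[
b=1-\beta,\qquad K(x,p)=\tfrac14\norm{\beta x+bp}^2+\tfrac14\norm p^2 .
\]
A \emph{momentum step} on $f$ from the state $(x,p)$ is
\begin{equation}\label{eq:step}
y=x+bp,\qquad g=\grad f(y),\qquad x^+=y-g,\qquad p^+=bp-g.
\end{equation}

\begin{lem}\label{lem:step}
Let $f$ and $\phi$ be $m$-strongly convex with $L$-Lipschitz gradients and with minimum $0$ at the origin. Put $\phi^+=(1-\frac\beta2)\phi+\frac\beta2f$ and $e=\grad\phi^+(y)-g$. Then
\begin{multline*}
\phi^+(x^+)+K(x^+,p^+)\le\phi(x)+K(x,p)+\ip{e}{p^+}\\
-\tfrac\beta2\phi(x)-\tfrac{1-b^2}4\norm p^2-\tfrac{\beta m}4\norm y^2-\tfrac{1-L}2\norm g^2 .
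\end{multline*}
\end{lem}

\begin{proof}
Add the three relations
\begin{align*}
\phi^+(x^+)&\le\phi^+(y)-\ip{g+e}{g}+\tfrac L2\norm g^2,\\
\phi^+(y)&\le(1-\tfrac\beta2)\phi(x)+\ip{g+e}{bp}+\tfrac\beta2\ip gx-\tfrac{\beta m}4\norm y^2,\\
K(x^+,p^+)&=K(x,p)-\ip{g}{\tfrac\beta2x+bp}+\tfrac12\norm g^2-\tfrac{1-b^2}4\norm p^2 .
\end{align*}
The first is smoothness of $\phi^+$. The second combines $\phi(y)\le\phi(x)+\ip{\grad\phi(y)}{bp}$ with $f(y)\le\ip gy-\frac m2\norm y^2$. The third follows from $\beta x^++bp^+=\beta x+bp-g$.
\end{proof}

\begin{prop}\label{prop:nesterov}
Suppose $\max\{\kappa^{-1/2},(32\kappa\nu^2)^{1/4}\}\le\beta\le1$. For every sequence in $\cF_\nu$, the iteration~\eqref{eq:nesterov} with $f_k$ in place of $f$ and $x_{-1}=x_0$ satisfies
\[
\norm{x_k-x^\star}^2\le\tfrac32\kappa\Bigl(1-\frac1{4\beta\kappa}\Bigr)^k\norm{x_0-x^\star}^2 .
\]
The same rate holds from any other initial state.
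\end{prop}

\begin{proof}
Scale so that $L=1$. The iteration is then~\eqref{eq:step} with $p_k=x_k-x_{k-1}$. Let $\phi_0=f_0$ and $\phi_{k+1}=(1-\frac\beta2)\phi_k+\frac\beta2f_k$. Then $\phi_1=f_0$, and for $k\ge1$,
\[
\phi_{k+1}-f_k=(1-\tfrac\beta2)\bigl[(\phi_k-f_{k-1})-(f_k-f_{k-1})\bigr].
\]
By~\eqref{eq:drift}, $\norm{\grad f_k(x)-\grad f_{k-1}(x)}\le\nu\norm x$. Induction gives $\norm{\grad\phi_{k+1}(x)-\grad f_k(x)}\le2\nu\norm x/\beta$ for all $x$. Therefore the error term in Lemma~\ref{lem:step} satisfies
\[
\ip{e_k}{p_{k+1}}\le\tfrac\beta4\norm{p_{k+1}}^2+\tfrac{4\nu^2}{\beta^3}\norm{y_k}^2\le\tfrac\beta4\norm{p_{k+1}}^2+\tfrac{\beta m}8\norm{y_k}^2 .
\]
Put $V_k=\phi_k(x_k)+K(x_k,p_k)-\frac\beta4\norm{p_k}^2$. Since $1-b^2-\beta=b\beta$, the lemma yields
\[
V_{k+1}\le V_k-\tfrac\beta2\phi_k(x_k)-\tfrac{b\beta}4\norm{p_k}^2-\tfrac{\beta m}8\norm{y_k}^2 .
\]
From $\beta x_k+bp_k=\beta y_k+b^2p_k$ we get $V_k\le\phi_k(x_k)+\frac{3b}4\norm{p_k}^2+\frac{\beta^2}2\norm{y_k}^2$. As $\beta^2\ge m$, it follows that $V_{k+1}\le(1-\frac m{4\beta})V_k$. Finally, $V_k\ge\frac m2\norm{x_k}^2$, and $V_0\le\frac34\norm{x_0}^2$ when $p_0=0$.
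\end{proof}

\paragraph{Discussion.}
Take the smallest admissible $\beta$, or gradient descent if $32\kappa\nu^2>1$. This proves all the upper bounds in~\eqref{eq:mainF}. The proof used only the sector bound $\norm{\grad f_{k+1}(x)-\grad f_k(x)}\le\nu L\norm{x-x^\star}$, so~\eqref{eq:mainF} also holds if~\eqref{eq:drift} is weakened in this way.

\section{Time-invariant algorithms}\label{sec:lti}

We now show that additional LTI memory improves Proposition~\ref{prop:nesterov} by at most a constant factor. The first step of the proof is the gain-margin argument used for fixed quadratics in~\cite{ups}. The rest uses a quadratic whose principal axes rotate.

\begin{prop}\label{prop:lti}
If an LTI algorithm converges at rate $\rho\in(0,1)$ from every initial state on every three-dimensional sequence in $\cQ_\nu$, then
\[
\frac1{1-\rho}\gtrsim\sqrt\kappa+\min\{\kappa,\kappa^{5/4}\nu^{1/2}\}.
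\]
\end{prop}

\begin{proof}
Scale so that $L=1$. Real and imaginary parts of the following signals are input-output trajectories of the algorithm: $g_k=z^k$, $y_k=-G(z)z^k$ if $z$ is not a pole of $G$, and $g_k=0$, $y_k=z^k$ if it is.

\emph{Fixed quadratics.} For $\lambda\in[m,1]$, convergence on $\frac\lambda2\norm x^2$ implies that $1+\lambda G$ has no zero in $|z|>\rho$. Hence
\[
W=\sqrt{\frac{1+mG}{1+G}}
\]
is analytic with positive real part in $|z|>\rho$, including at infinity. It is real on the real axis, with $W(\infty)=1$ and $W(1)=\sqrt m$. Apply Harnack's inequality in this region, and in the disc of radius $1-\rho$ about $1$, to obtain
\begin{equation}\label{eq:harnack}
W(r)\ge\frac{r-\rho}{r+\rho}\quad(r\ge1),\qquad W(r_1)\le3\sqrt m\quad\text{for }r_1=1+\tfrac{1-\rho}2 .
\end{equation}
In particular $1-\rho\le2\sqrt m$. Put $\lambda=\frac16\min\{1,\nu/\sqrt m\}$. It remains to prove that $1-\rho\lesssim m/\sqrt\lambda$. This is now clear if $\lambda<2m$, so assume $\lambda\ge2m$.

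\emph{Rotating quadratics.} The function
\begin{equation}\label{eq:S}
S=\frac{1+mG}{1+\lambda G}=\frac{(1-m)W^2}{\lambda-m+(1-\lambda)W^2}
\end{equation}
is analytic in $|z|>\rho$. Fix a frequency $\omega$ and let $\Omega=|1-e^{i\omega}|^2$. On $\R^3=\mathbb C\times\R$, define
\[
f_k(w,t)=\tfrac m2(|w|^2+t^2)+\tfrac{\lambda-m}2\,|w-\theta e^{i\omega k}t|^2,\qquad\theta\ge0 .
\]
The Hessian has eigenvalues $m$, $\lambda$, and $\lambda+(\lambda-m)\theta^2$, and it changes by $(\lambda-m)\theta\sqrt\Omega$ per step. So the sequence belongs to $\cQ_\nu$ whenever
\begin{equation}\label{eq:theta}
(\lambda-m)\theta^2\le\bigl(2+\lambda\Omega/\nu^2\bigr)^{-1}.
\end{equation}
Consider the queries $t_k=1$ and $w_k=\theta(1-S(e^{i\omega}))e^{i\omega k}$. The gradient in $w$ is $\lambda w_k-(\lambda-m)\theta e^{i\omega k}$, and by~\eqref{eq:S} it forms a trajectory of the algorithm together with $w_k$. The derivative in $t$ equals
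\[
m+(\lambda-m)\theta^2\operatorname{Re}S(e^{i\omega}).
\]
If this number were zero, the pole of $G$ at $1$ would make $(w_k,t_k)$ a closed-loop trajectory that does not converge. It is positive at $\theta=0$, hence for all $\theta$ satisfying~\eqref{eq:theta}. We conclude that
\begin{equation}\label{eq:fdi}
\operatorname{Re}S(e^{i\omega})+2m+\frac{m\lambda}{\nu^2}\,\Omega>0\qquad\text{for all }\omega .
\end{equation}

\emph{Integration over frequency.} For $r>1$ let $a=\frac{r-1}{r+1}$ and $P_r=1/(\Omega+(r-1)^2/r)$. By Poisson's formula, the averages over $\omega$ of $P_r\operatorname{Re}S$, $P_r$, and $P_r\Omega$ are, respectively,
\[
\frac{1-a^2}{4a}S(r),\qquad\frac{1-a^2}{4a},\qquad1-a .
\]
Take $r_1$ from~\eqref{eq:harnack}, for which $\frac{1-\rho}5\le a_1\le\sqrt m$, and choose $r_2>r_1$ with $a_2=\sqrt\lambda$. By~\eqref{eq:harnack} and~\eqref{eq:S}, we have $0<S(r_1)\le18m/\lambda$ and $S(r_2)\ge\frac12$. Multiply~\eqref{eq:fdi} by $P_{r_1}-P_{r_2}\ge0$ and average:
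\[
\frac1{16\sqrt\lambda}\le\frac{1-a_2^2}{4a_2}S(r_2)\le\frac{S(r_1)+2m}{4a_1}+\frac{m\lambda}{\nu^2}a_2\le\frac{24m}{(1-\rho)\lambda}+\frac1{36\sqrt\lambda}.
\]
Hence $1-\rho\lesssim m/\sqrt\lambda$.
\end{proof}

\paragraph{Discussion.}
This proves the lower bounds on $\tLTI$ in~\eqref{eq:mainF}. They restrict the actual rate of an algorithm, independently of any certificate. The mechanism is visible in~\eqref{eq:fdi}. Acceleration forces $\operatorname{Re}S$ to be negative at some frequency. A small rotation at that frequency then acts as negative curvature in the flattest direction, where it only has to overcome $m$.

\section{A periodic algorithm for quadratics}\label{sec:periodic}

On quadratics, an algorithm can measure the drift and cancel its first-order effect on the Lyapunov function. Estimating the time variation of the gradient is familiar from prediction-correction methods~\cite{simonetto}, and periodic controllers are known to outperform LTI ones in some robustness problems~\cite{kpt}.

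Scale so that $L=\frac12$. Let $0<\beta\le\frac12$ and $c=(1+b^2)/(b\beta)$, so that $c\asymp1/\beta$. Round $k$ starts from the state $(x_k,p_k)$ and uses the times $3k$, $3k+1$, and $3k+2$:
\begin{subequations}\label{eq:periodic}
\begin{align}
w_k&=x_k-cp_k,\qquad u_k=\grad f_{3k}(w_k),\\
\delta_k&=u_k-u_{k-1}-m\Bigl[\grad f_{3k+1}\Bigl(w_k+\frac{w_k-w_{k-1}}m\Bigr)-u_k\Bigr],\\
\tilde p_k&=p_k-\delta_k/(b\beta),\\
(x_{k+1},p_{k+1})&=\text{the momentum step~\eqref{eq:step} on $f_{3k+2}$ from $(x_k,\tilde p_k)$}.
\end{align}
\end{subequations}
We initialize with $p_0=0$, $w_{-1}=w_0$, and $u_{-1}=u_0$, and always report the latest $x_k$. The second query magnifies the displacement $w_k-w_{k-1}$, which separates its effect on the gradient from the effect of the drift.

\begin{prop}\label{prop:periodic}
There is an absolute constant $\eta\in(0,1)$ with the following property. If
\begin{equation}\label{eq:tuning}
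\sqrt m\le\beta\le\tfrac12,\qquad\nu\le\eta\beta^3,\qquad\nu^2\le\eta^2m\beta^3,
\end{equation}
then~\eqref{eq:periodic} achieves on $\cQ_\nu$ a rate $\rho$ with $1-\rho\gtrsim m/\beta$.
\end{prop}

\begin{proof}
Implicit constants below do not depend on $\eta$. Take $x^\star=0$, let $A_t$ be the Hessian of $f_t$, and set $A_t=A_0$ for $t<0$. Write
\[
C_k=A_{3k+2},\qquad E_k=A_{3k+2}-A_{3k},\qquad\Delta_k=C_k-C_{k-1},\qquad\bar w_k=x_k+cp_k .
\]
Both $E_k$ and $\Delta_k$ have norm $O(\nu)$. We measure the state and its increment by
\begin{gather*}
s_k=\norm{x_k}+\norm{p_k}/\beta,\qquad\sigma_k=\norm{x_{k+1}-x_k}+\norm{p_{k+1}-p_k}/\beta,\\
R_k=\beta ms_k^2+\beta\norm{p_k}^2+\beta^2\sigma_k^2,
\end{gather*}
with $\sigma_{-1}=R_{-1}=0$. The vectors $w_k,\bar w_k$ have norm $O(s_k)$ and change by $O(\sigma_k)$ during round $k$.

\emph{The drift estimate.} Substituting $\grad f_t(x)=A_tx$ into~\eqref{eq:periodic} gives
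\begin{align*}
\delta_k&=(A_{3k}-A_{3k-3})w_k+\varepsilon_k=(\Delta_k-E_k+E_{k-1})w_k+\varepsilon_k,\\
\varepsilon_k&=(A_{3k-3}-A_{3k+1})(w_k-w_{k-1})-m(A_{3k+1}-A_{3k})w_k .
\end{align*}
Together with~\eqref{eq:tuning}, this implies
\begin{equation}\label{eq:deltabound}
\norm{\varepsilon_k}\lesssim\nu(\sigma_{k-1}+ms_k),\qquad\frac{\norm{\delta_k}^2}{\beta^2}\lesssim\frac{\nu^2}{\beta^2}(s_k^2+\sigma_{k-1}^2)\le\eta^2(R_k+R_{k-1}).
\end{equation}

\emph{The Lyapunov function.} Define
\[
V_k=\tfrac12x_k^\tp C_{k-1}x_k+K(x_k,p_k)-\tfrac12\bar w_k^\tp E_{k-1}w_k .
\]
Let $y_k,g_k$ be the query and gradient in the momentum step of round $k$. By Lemma~\ref{lem:step} with $\phi=f=f_{3k+2}$, this step decreases $\frac12x^\tp C_kx+K(x,p)$ by at least
\[
D_k=\tfrac\beta4\bigl(x_k^\tp C_kx_k+\norm{\tilde p_k}^2+m\norm{y_k}^2\bigr)+\tfrac14\norm{g_k}^2 .
\]
The choice of $c$ gives $\grad_pK(x_k,p_k)=\frac{b\beta}2\bar w_k$. Using also the symmetry of $\Delta_k$, we have
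\begin{align}
K(x_k,\tilde p_k)&\le K(x_k,p_k)-\tfrac12\bar w_k^\tp\delta_k+2\norm{\delta_k}^2/\beta^2,\notag\\
x_k^\tp\Delta_kx_k&=\bar w_k^\tp\Delta_kw_k+c^2p_k^\tp\Delta_kp_k .\label{eq:polar}
\end{align}
When we combine these facts, the terms $\bar w_k^\tp\Delta_kw_k$ and $\bar w_k^\tp E_{k-1}w_k$ cancel, leaving
\begin{multline*}
V_{k+1}-V_k+D_k\le\tfrac12\bigl(\bar w_k^\tp E_kw_k-\bar w_{k+1}^\tp E_kw_{k+1}\bigr)-\tfrac12\bar w_k^\tp\varepsilon_k+\tfrac{c^2}2p_k^\tp\Delta_kp_k+\frac{2\norm{\delta_k}^2}{\beta^2}\\
\lesssim\nu\sigma_k(s_k+\sigma_k)+\nu s_k(\sigma_{k-1}+ms_k)+\frac{\nu\norm{p_k}^2+\norm{\delta_k}^2}{\beta^2}.
\end{multline*}
Use $\nu\le\eta\beta\sqrt{\beta m}$ on the products $s_k\sigma_k$ and $s_k\sigma_{k-1}$, and use $\nu\le\eta\beta^3$ and~\eqref{eq:deltabound} on the other terms. The result is
\begin{equation}\label{eq:diss}
V_{k+1}-V_k+D_k\lesssim\eta(R_k+R_{k-1}).
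\end{equation}

\emph{Absorbing the error.} The update equations give
\[
\norm{p_k}\le\norm{\tilde p_k}+\frac{2\norm{\delta_k}}\beta,\qquad\norm{x_k}\le\norm{y_k}+\norm{\tilde p_k},\qquad\beta\sigma_k\lesssim\beta\norm{\tilde p_k}+\norm{g_k}+\frac{\norm{\delta_k}}\beta .
\]
Since $m\le\beta^2$, it follows that $R_k\lesssim D_k+\norm{\delta_k}^2/\beta^2$. By~\eqref{eq:deltabound} and~\eqref{eq:diss}, there are absolute constants $\gamma,C>0$ such that
\[
V_{k+1}-V_k\le-\tfrac12D_k-\gamma R_k+C\eta(R_k+R_{k-1}).
\]
If $C\eta\le\gamma/4$, then $U_k=V_k+\frac\gamma2R_{k-1}$ satisfies
\[
U_{k+1}-U_k\le-\tfrac12D_k-\tfrac\gamma4(R_k+R_{k-1}).
\]
Now $K(x_k,p_k)\asymp\beta^2s_k^2$, while $\bar w_k^\tp E_{k-1}w_k$ and $x_k^\tp\Delta_kx_k$ are $O(\eta\beta^2s_k^2)$. For small $\eta$, therefore,
\[
\beta^2\norm{x_k}^2\lesssim U_k\lesssim x_k^\tp C_kx_k+\beta^2s_k^2+R_{k-1}\lesssim\frac\beta m(D_k+R_k+R_{k-1}).
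\]
Thus $U_k-U_{k+1}\gtrsim(m/\beta)U_k$. Since $U_0\lesssim\norm{x_0}^2$ and each round takes three queries, the claim follows.
\end{proof}

\paragraph{Discussion.}
Take the smallest $\beta$ satisfying~\eqref{eq:tuning}, or gradient descent if there is none. This proves the upper bound in~\eqref{eq:mainQ}. The initialization was used only in round zero, so the same rate holds from every initial state, and the comparison with Proposition~\ref{prop:lti} is on equal terms. The step specific to quadratics is~\eqref{eq:polar}, which recovers a change in function value from a change in gradient.

\section{Lower bounds for quadratics}\label{sec:lowerQ}

From now on $L=1$ and, in view of~\eqref{eq:classical}, $\nu>0$. For each $N$ we construct $f_0,\dots,f_N$, keep the sequence constant afterwards, and apply Lemma~\ref{lem:resist}.

Given $\rho\in(0,1)$, put $h=\sqrt{1-\rho^2}$. Define $\xi\in\R^n$ by $\xi_i=h\rho^{i-1}$ for $i<n$ and $\xi_n=\rho^{n-1}$. For a set of indices $Z$, let $x_Z$ be the vector $x$ with its other entries set to zero; $x_{\le j}$ and $x_{>j}$ have the analogous meanings. For $0\le j<n$, the tail $\xi_{>j}$ has norm $\rho^j$. The unit vectors $v_j=\rho^{-j}\xi_{>j}$ satisfy $v_i^\tp v_j=\rho^{|i-j|}$. We will use the identity $\norm{uu^\tp-vv^\tp}=\sqrt{1-(u^\tp v)^2}$ for unit vectors $u,v$.

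\begin{prop}\label{prop:exact}
If $\nu\ge\sqrt{2/\kappa}$, then $\tau(\cQ_\nu)=\tau(\cF_\nu)=(\kappa+1)/2$.
\end{prop}

\begin{proof}
Take $\rho=\frac{1-m}{1+m}$ and $n=N+2$, and let $\cV_k$ be spanned by the first $k$ coordinate vectors. Let $z_k$ be the unit vector along $v_k+v_{k+1}$, and let $f_k$ be the quadratic with minimizer $\xi$ and Hessian $A_k=I-(1-m)z_kz_k^\tp$. Then $A_k$ is the identity on $\cV_k$, and $A_kv_k=\frac{1+m}2(v_k-\rho v_{k+1})\in\cV_{k+1}$. So~\eqref{eq:chain} holds. Since $z_k^\tp z_{k+1}=1/(1+m)$, we have $\norm{A_{k+1}-A_k}\le\sqrt{2m}$. Lemma~\ref{lem:resist} gives an error of at least $\rho^N$, which matches~\eqref{eq:classical}.
\end{proof}

\paragraph{A chain with a moving cut.}
For smaller $\nu$ we modify the tridiagonal example of~\cite{nesterov}. Each of the remaining constructions involves an integer $M\ge2$ and proves a bound $\tau\gtrsim\kappa/M$. This bound follows from~\eqref{eq:classical} if $34M^2>\kappa$, so we assume $34M^2\le\kappa$. Set
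\[
h^2=34M/\kappa\le1/M,\qquad\mu=M^{-2},\qquad n=N+6M,
\]
and let $\cV_k$ be spanned by the first $2M+k$ coordinate vectors. Then $\operatorname{dist}(\xi,\cV_N)=\rho^{2M+N}$ and $1-\rho\le h^2$. By Lemma~\ref{lem:resist}, \emph{to prove $\tau\gtrsim\kappa/M$ it suffices to find a sequence in the class that has minimizer $\xi$ and satisfies~\eqref{eq:chain}.}

Define symmetric matrices $J$ and $B_j$, for $M\le j\le n-M-2$, by
\[
z^\tp Jz=\tfrac18\sum_{i=1}^{n-2}(z_{i+1}-\rho z_i)^2,\qquad B_j=J+\mu(I-v_jv_j^\tp).
\]
The matrix $J$ is tridiagonal, $0\preceq J\preceq\frac12I$, and $J\xi=0$. Consequently $B_j\preceq I$, and
\begin{equation}\label{eq:Bgrad}
B_j(x-\xi)=Jx+\mu x-\mu\xi_{\le j}\qquad\text{whenever }x_{>j}=0 .
\end{equation}

\begin{lem}\label{lem:trace}
Let $z\in\R^n$ and $\cE=z^\tp B_jz$. Then $h^2(v_j^\tp z)^2\le16M\cE$, and $z_i^2\le16M\cE$ for $M<i\le j$. Moreover, $B_j\succeq2mI$.
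\end{lem}

\begin{proof}
Let $z^\perp=z-(v_j^\tp z)v_j$, so that $\cE=z^\tp Jz+\mu\norm{z^\perp}^2$. For $l\le n-2$, the difference $(v_j)_{l+1}-\rho(v_j)_l$ equals $h$ if $l=j$ and zero otherwise. With the weights $\omega_l=\max\{0,1-|l-j|/M\}$, summation by parts gives
\[
h\,v_j^\tp z=\sum_l\omega_l(z_{l+1}-\rho z_l)-\sum_l(\omega_{l-1}-\rho\omega_l)z_l^\perp .
\]
We have $\sum_l\omega_l^2\le M$. The second sum has at most $2M$ nonzero coefficients, each of size at most $1/M+1-\rho\le2/M$. The Cauchy--Schwarz inequality gives the first claim.

For the second, use the weights $\omega_l=\max\{0,1-(i-1-l)/M\}$ and sum only over $l<i$. The left side of the identity becomes $z_i$, because $z_l=z_l^\perp$ for $l\le j$, and the same estimate applies. Finally, $\norm z^2\le(16M/h^2+M^2)\cE\le17M\cE/h^2=\kappa\cE/2$.
\end{proof}

\paragraph{Interpolation between cuts.}
Let $1\le\ell\le M$ be an integer. Suppose we have $m$-strongly convex functions $F_j$, with $1$-Lipschitz gradients and minimizer $\xi$, such that
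\begin{equation}\label{eq:window}
\grad F_j(\cV_k)\subset\cV_{k+1}\qquad\text{whenever }j-2\ell\le2M+k\le j .
\end{equation}
Set $f_{i\ell}=F_{2M+(i+1)\ell}$ for $i=0,1,\dots$, and interpolate linearly in $k$ between these times. The resulting sequence satisfies~\eqref{eq:chain}, since at each time both functions in use satisfy~\eqref{eq:window}. It satisfies~\eqref{eq:drift} if every $\grad F_{j+\ell}-\grad F_j$ is $\nu\ell$-Lipschitz. The indices involved obey $M+2\ell\le j\le n-M-2$. We write $Z=\{j-2\ell+1,\dots,j\}$ for the window belonging to $j$.

\begin{prop}\label{prop:lowerQ}
We have $\tau(\cQ_\nu)\gtrsim\min\{\kappa,\kappa^{4/3}\nu^{2/3}\}$ and $\tau(\cQ_\nu)\gtrsim\min\{\kappa,\kappa\nu^{1/3}\}$.
\end{prop}

\begin{proof}
For the first bound, let $f_k$ have minimizer $\xi$ and Hessian $B_{2M+k}$. Then~\eqref{eq:chain} follows from~\eqref{eq:Bgrad}. Successive Hessians differ by $\mu h=\sqrt{34/(\kappa M^3)}$. This is at most $\nu$ for some integer $M\ge2$ with $M\lesssim1+(\kappa\nu^2)^{-1/3}$.

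For the second bound, take $\ell=\lceil\nu^{-1/3}\rceil$ and $M=64\ell$, and let
\[
F_j(x)=\tfrac12(x-\xi)^\tp B_j(x-\xi)-\tfrac\mu2\norm{(x-\xi)_Z}^2 .
\]
By Lemma~\ref{lem:trace}, $\mu\norm{z_Z}^2\le32(\ell/M)\cE=\cE/2$. So the Hessian lies between $\frac12B_j\succeq mI$ and $I$. If $x_{>j}=0$, then $\grad F_j(x)=Jx+\mu(x-x_Z)-\mu\xi_{\le j-2\ell}$, which gives~\eqref{eq:window}. The Hessians of $F_j$ and $F_{j+\ell}$ differ by at most $2\mu\le\ell^{-2}\le\nu\ell$.
\end{proof}

\paragraph{Discussion.}
Together with~\eqref{eq:classical}, this completes the proof of~\eqref{eq:mainQ}. The two constructions have different advantages. The first changes the Hessian by much less than $\mu$, but must do so at every step. The second spreads each change over $\ell$ steps, but the change has size $\mu$. By Proposition~\ref{prop:periodic}, quadratics cannot have both advantages at once. General convex functions can.

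\section{Lower bound for general functions}\label{sec:lowerF}

We keep the notation of Section~\ref{sec:lowerQ}. By~\eqref{eq:Bgrad}, the quadratic with Hessian $B_j$ violates~\eqref{eq:window} only through the term $-\mu\xi_Z$ in its gradient. We cancel this term with a nonlinear correction whose gradient vanishes at $\xi$. The correction must preserve strong convexity, and its Hessian must depend only weakly on $j$.

\begin{prop}\label{prop:lowerF}
We have $\tau(\cF_\nu)\gtrsim\min\{\kappa,\kappa^{5/4}\nu^{1/2}\}$.
\end{prop}

\begin{proof}
Let $M=\Lambda\ell$, where the integer $\Lambda\ge64$ is an absolute constant fixed below. Until then, implicit constants do not depend on $\Lambda$. Put $\epsilon^2=\rho^{-4\ell}-1$. Since $\rho^{-2}\le e^{2h^2}$ and $h^2\le1/M$,
\begin{equation}\label{eq:eps}
\epsilon^2\le8\ell h^2\le8/\Lambda .
\end{equation}

\emph{Construction.} Let $\pi(x)$ be $x$ minus its projection onto the box $\prod_i[-\xi_i,\xi_i]$. This map does not depend on $j$. It is the gradient of $\frac12\norm{\pi(x)}^2$. Almost everywhere, its Jacobian is a diagonal projection matrix $\Pi$ with $\Pi\pi=\pi$.

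For a given $j$, put $r=\rho^j$, $v=v_j$, and $u=\xi_Z/(\epsilon r)$. The vectors $u$ and $v$ are orthonormal and have nonnegative entries. Define scalar functions of $x$ by
\[
s=\frac{u^\tp x}r,\qquad t=\frac{v^\tp x}r,\qquad D=\sqrt{\epsilon^2+\frac{\norm{\pi(x)}^2}{r^2}},\qquad E=2D-s-\epsilon .
\]
With $\sigma=\tanh$, let
\begin{equation}\label{eq:hard}
F_j(x)=\tfrac12(x-\xi)^\tp B_j(x-\xi)+\tfrac\mu2\norm{\pi(x)}^2+\mu\epsilon r^2\bigl[s+t^2\sigma(E)\bigr].
\end{equation}
Write $a=\pi/(rD)$ and $w=2a-u$, so that $\norm a\le1$ and $r\grad E=w$. Evaluating $\sigma$ and its derivatives at $E$, we obtain
\begin{align}
\grad F_j&=B_j(x-\xi)+\mu\pi+\mu\epsilon r\bigl[u+2t\sigma v+t^2\sigma'w\bigr],\label{eq:gradF}\\
\grad^2F_j&=B_j+\mu\Pi+\mu\epsilon X+\mu Y,\label{eq:hessF}
\end{align}
where
\[
X=2\sigma vv^\tp+2t\sigma'(vw^\tp+wv^\tp)+t^2\sigma''ww^\tp,\qquad Y=\frac{2\epsilon t^2\sigma'}D(\Pi-aa^\tp).
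\]
The gradient is locally Lipschitz and~\eqref{eq:hessF} holds almost everywhere, so it suffices to bound the Hessian at such points.

Since $|x_i|\le\xi_i+|\pi_i|$, we have $|s|\le\epsilon+D$ and $|t|\le1+D$. As $D\ge\epsilon$, it follows that
\begin{equation}\label{eq:Ebounds}
-\epsilon\le D-2\epsilon\le E\le3D,\qquad|t|\le E+3 .
\end{equation}
Both $\sigma'$ and $\sigma''$ decay exponentially, so $t\sigma'$, $t^2\sigma'$, and $t^2\sigma''$ are $O(1)$. Also $0\preceq\Pi-aa^\tp\preceq I$. Therefore
\begin{equation}\label{eq:XY}
\norm X\lesssim1,\qquad Y\succeq0,\qquad\norm Y\lesssim\epsilon/D\le1 .
\end{equation}

\emph{Minimizer and chain property.} At $x=\xi$ we have $\pi=0$, $s=D=\epsilon$, $t=1$, $E=0$, and $w=-u$. So $\grad F_j(\xi)=0$ by~\eqref{eq:gradF}. If $x_{>j}=0$, then $t=0$, and~\eqref{eq:Bgrad} gives
\[
\grad F_j(x)=Jx+\mu x+\mu\pi(x)-\mu\xi_{\le j-2\ell}.
\]
Since $\pi_i=0$ whenever $x_i=0$, property~\eqref{eq:window} holds.

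\emph{Strong convexity and smoothness.} For $z\in\R^n$, let $\cE'=z^\tp B_jz+\mu\norm{\Pi z}^2$, and let $z^\perp$ be the part of $z$ orthogonal to $v$. We have $|w^\tp z|\le2\norm{\Pi z}+\norm{z^\perp}$. Using this, Lemma~\ref{lem:trace}, and~\eqref{eq:eps},
\[
\mu(w^\tp z)^2\le5\cE',\qquad\mu\epsilon^2(v^\tp z)^2\le128\,\cE'/\Lambda .
\]
By~\eqref{eq:Ebounds}, $\sigma(E)\ge-\epsilon$. Hence
\[
-\mu\epsilon\,z^\tp Xz\lesssim\mu\epsilon^2(v^\tp z)^2+\mu\epsilon|v^\tp z||w^\tp z|+\mu\epsilon(w^\tp z)^2\lesssim\cE'/\sqrt\Lambda .
\]
For large $\Lambda$, this and $Y\succeq0$ give $z^\tp\grad^2F_j\,z\ge\cE'/2\ge m\norm z^2$. By~\eqref{eq:XY}, we also have $\norm{\grad^2F_j}\le\frac12+O(\Lambda^{-2})\le1$ for large $\Lambda$. Fix such a $\Lambda$.

\emph{Drift.} Mark the quantities belonging to $j+\ell$ with a hat. We claim that
\begin{equation}\label{eq:hessdiff}
\norm{\grad^2F_{j+\ell}-\grad^2F_j}\lesssim\mu\epsilon .
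\end{equation}
In~\eqref{eq:hessF}, the term $\mu\Pi$ is the same for both functions, the terms $\mu\epsilon X$ and $\mu\epsilon\hat X$ are $O(\mu\epsilon)$, and $\norm{B_{j+\ell}-B_j}=\mu\sqrt{1-\rho^{2\ell}}\le\mu\epsilon$. It remains to prove that $\norm{\hat Y-Y}\lesssim\epsilon$.

Since $r/\hat r=\rho^{-\ell}=1+O(\epsilon^2)$, we have $\hat D=(1+O(\epsilon^2))D\ge D$ and $\hat a=(1+O(\epsilon^2))a$. If $D\ge1$, then $Y$ and $\hat Y$ are both $O(\epsilon)$ by~\eqref{eq:XY}. If $D<1$, then $\norm{x_{>j}}\le r+\norm\pi\le2r$. As $\norm{\hat v-v}\lesssim\epsilon$, we get $|t|\le2$ and $\hat t=t+O(\epsilon)$. Moreover, $|1-\sigma'(E)|\le|E|\le3D$, so
\[
Y=\frac{2\epsilon}D\,t^2(\Pi-aa^\tp)+O(\epsilon),
\]
and the same holds with hats. Each of the three factors $\epsilon/D$, $t^2$, and $\Pi-aa^\tp$ is $O(1)$ and differs by $O(\epsilon)$ from its hatted version. This proves~\eqref{eq:hessdiff}.

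\emph{Choice of $\ell$.} By~\eqref{eq:eps} and the definition of $h$, we have $\epsilon\lesssim M/\sqrt\kappa$, so $\mu\epsilon\lesssim1/(\ell\sqrt\kappa)$. Hence $\grad F_{j+\ell}-\grad F_j$ is $\nu\ell$-Lipschitz for some positive integer $\ell\lesssim1+(\kappa\nu^2)^{-1/4}$. Interpolation between cuts gives $\tau(\cF_\nu)\gtrsim\kappa/M\asymp\kappa/\ell$.
\end{proof}

\paragraph{Discussion.}
Together with~\eqref{eq:classical}, this gives the lower bound on $\tau(\cF_\nu)$ in~\eqref{eq:mainF} and completes the proof of Theorem~\ref{thm:main}. On general functions, then, periodic or adaptive coefficients, nonlinear processing, and function values improve on the two-state method~\eqref{eq:nesterov} by at most a constant factor.

\section{Concluding remarks}\label{sec:conclusion}

For objectives with a fixed minimizer, we determined up to absolute constants how the best deterministic rate passes between the two cases studied in~\cite{ls}. The transition takes place between $\nu\asymp\kappa^{-3/2}$ and $\nu\asymp\kappa^{-1/2}$. In this range, restricting the search to LTI algorithms costs a constant factor on general functions and a power of $\kappa$ on quadratics.

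Both algorithms only form linear combinations of gradients. They can therefore be run as local averaging protocols on a connected network whose weighted Laplacian varies slowly in norm. Our hard instances are not Laplacians, so we do not claim optimality in that setting. The lower bounds for arbitrary algorithms use a dimension that grows with the number of iterations, and they do not cover randomized algorithms. The exact constants for $0<\nu<\sqrt{2/\kappa}$ also remain open.

\end{document}
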